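# On the Detour Tolerance of Constrained System Optima in Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained system optimum minimizes total travel time using only paths that are at most $1+\varepsilon$ times as long as a shortest path, with lengths measured in user equilibrium. We ask whether the tolerance $\varepsilon$ needed to approach the system optimum is independent of the network, as the price of anarchy is. It is not. Suppose that latencies are polynomials of degree at most $p$ with non-negative coefficients. In series-parallel networks with one origin-destination pair, $\varepsilon=p$ recovers the system optimum. For general networks, no finite tolerance does. For fixed $p$ and large $\varepsilon$, the worst relative loss is $\Theta(\varepsilon^{-(p+1)/p})$ with one origin-destination pair and $\Theta(\varepsilon^{-(p+1)/(p(p+2))})$ with two or more. We characterize the worst ratio over all networks exactly, for every class of latency functions that contains the constants and is closed under scaling, and we evaluate it explicitly for linear latencies. For polynomials, it is within absolute constant factors of the price of anarchy raised to the power $(1+\varepsilon)^{-1/p}$.

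## 1. Introduction

A route-guidance system has to settle somewhere between the two principles of Wardrop (1952). The user equilibrium is acceptable to drivers but wasteful, and the system optimum is efficient but may require detours that drivers refuse. Jahn, Möhring, Schulz, and Stier-Moses (2005) proposed the *constrained system optimum* as a compromise. Every arc receives a fixed *normal travel time*, and total travel time is minimized over the paths whose normal travel time is within a factor $1+\varepsilon$ of the minimum. We study the choice that they favor, in which normal travel times are the travel times in user equilibrium.

Schulz and Stier Moses (2002, Section 4.4) introduced the worst ratio $\Gamma(\varepsilon)$ between the cost of this solution and that of the system optimum, and asked for its properties. For linear latencies they showed that
$$\frac{4}{(1+\varepsilon)(3-\varepsilon)}\le\Gamma(\varepsilon)\le\frac43\qquad\text{for }0\le\varepsilon\le1. \tag{1.1}$$
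The upper bound is the price of anarchy (Roughgarden and Tardos 2002), and the lower bound comes from two parallel arcs. See also Schulz and Stier-Moses (2006) for the efficiency and fairness of these flows. We know of no improvement to either bound.

In this paper, we ask whether a tolerance that suffices on two parallel arcs suffices in every network. There are good reasons to expect so. Two parallel arcs determine the price of anarchy (Roughgarden 2003). They also determine the worst-case cost of the best $\varepsilon$-approximate equilibrium, which for linear latencies is exactly the left side of (1.1) (Christodoulou, Koutsoupias, and Spirakis 2011). Moreover, for polynomials of degree $p$, the system optimum gives nobody a path that is more than $p+1$ times slower than the fastest one under its own travel times.

The answer is nevertheless negative. For polynomials of degree at most $p$ with non-negative coefficients, we obtain the following worst relative losses. Asymptotic statements refer to fixed $p$ and $\varepsilon\to\infty$.

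| Networks | Worst relative loss | $p=1$ | $p=4$ |
|---|---|---|---|
| series-parallel, one origin-destination (OD) pair | $0$ exactly when $\varepsilon\ge p$ | $0$ for $\varepsilon\ge1$ | $0$ for $\varepsilon\ge4$ |
| arbitrary, one OD-pair | $\Theta(\varepsilon^{-(p+1)/p})$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/4}$ |
| arbitrary, two or more OD-pairs | $\Theta(\varepsilon^{-(p+1)/(p(p+2))})$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-5/24}$ |

Our main result, Theorem 4.2, determines $\Gamma(\varepsilon)$ for every $\varepsilon$ and every class of latency functions that contains the constants and is closed under scaling. It reduces the problem to four inequalities on a single arc, with three free parameters. We draw two consequences. First, we solve the linear case explicitly and find that both inequalities in (1.1) are strict for $0<\varepsilon\le1$. Second, if $\alpha_p$ is the price of anarchy for degree $p$, then
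$$\Gamma(\varepsilon)=\Theta\Big(\alpha_p^{\,(1+\varepsilon)^{-1/p}}\Big)$$
uniformly in $p$ and $\varepsilon$. A guarantee independent of the degree therefore requires a tolerance of $(\Omega(\log p))^p$. With one OD-pair, a tolerance of $4p+3$ already guarantees a factor of 2.

Dependence on topology is known for other ratios. Benita, Bilò, Monnot, Piliouras, and Vinci (2020) established it for the price of anarchy when all available paths have similar free-flow travel times. Cheng and Jiang (2026) established it for the ratio between approximate and exact equilibria. Su et al. (2026) study optima under constraints on the travel times that users actually experience. None of these results bounds $\Gamma$, for which paths are screened under one traffic pattern and then used under another. We credit borrowed techniques where they appear.

Section 2 fixes the model. Section 3 treats series-parallel networks, and Section 4 arbitrary networks. Section 5 proves the rates for large tolerances, and Section 6 lists what remains open.

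## 2. The Basic Model

An instance consists of a directed network $G=(V,A)$, possibly with parallel arcs, and finitely many OD-pairs $(s_i,t_i)$ with demands $d_i>0$. A feasible flow $g$ distributes each demand over the simple paths of its OD-pair, and $g_a$ denotes the resulting load on arc $a$. Each latency function $\ell_a$ is non-negative, non-decreasing and differentiable on $[0,\infty)$, and $c_a(x):=x\ell_a(x)$ is convex. The cost of a flow is $C(g):=\sum_a c_a(g_a)$. A *system optimum* $f^*$ is a feasible flow of minimum cost.

Given continuous non-decreasing functions $m_a\ge0$, a feasible flow $z$ is an *$m$-equilibrium* if it uses only paths that are shortest for the lengths $m_a(z_a)$. Such flows exist, they all induce the same lengths, and they satisfy
$$\sum_a m_a(z_a)(g_a-z_a)\ge0\quad\text{for every feasible flow }g \tag{2.1}$$
(Beckmann, McGuire, and Winsten 1956). A *user equilibrium* $f$ is an $\ell$-equilibrium. System optima are the equilibria for the *marginal latencies* $\ell^*_a:=c_a'$.

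Throughout, $\theta:=1+\varepsilon$. The normal travel time of arc $a$ is $w_a:=\ell_a(f_a)$. We write $w_P:=\sum_{a\in P}w_a$ and $w\cdot g:=\sum_a w_ag_a$, and we let $L_i$ be the smallest $w_P$ among the paths of OD-pair $i$. Such a path is *admissible* if $w_P\le\theta L_i$. A *constrained system optimum* $f^*_\varepsilon$ is a cheapest feasible flow on admissible paths. By convexity, a feasible flow on admissible paths is a constrained system optimum if each path it uses has the least marginal latency among the admissible paths of its OD-pair.

For a class $\mathcal L$ of latency functions, let
$$\Gamma_{\mathcal L}(\varepsilon):=\sup\frac{C(f^*_\varepsilon)}{C(f^*)},$$
where the supremum ranges over all instances with latencies in $\mathcal L$. The user equilibrium uses admissible paths, so $C(f^*_\varepsilon)\le C(f)$. If $C(f^*)=0$, then $f^*$ is a user equilibrium, both costs vanish, and we read the ratio as 1.

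"Polynomial" always means a polynomial with non-negative coefficients. For polynomials of degree at most $p\ge1$ we write $\Gamma_p$ and put $q:=p+1$. The functions $\Gamma_p^{\rm one}$ and $\Gamma_p^{\rm sp}$ are defined likewise, for instances with one OD-pair and for the series-parallel instances of Section 3. Roughgarden (2003) proved that $C(f)\le\alpha_pC(f^*)$ for these latencies, where
$$\frac1{\alpha_p}=\min_{0\le y\le1}\,(1-y+y^q). \tag{2.2}$$
The minimum is attained at $y_0=q^{-1/p}$. One has $\alpha_p\le q$, and $\alpha_p=\Theta(p/\ln p)$ as $p\to\infty$. In particular, $\Gamma_p(\varepsilon)\le\alpha_p$.

## 3. The Series-Parallel Case

A two-terminal network is *series-parallel* if it is a single arc, or a series or parallel composition of two series-parallel networks. Its terminals form the only OD-pair. We show that two parallel arcs are the worst such instance.

The candidate flow and the estimate of its cost are those of Christodoulou et al. (2011); see also Bonifaci, Salek, and Schäfer (2011). What we add is that this flow can be decomposed into admissible paths. Part (i) of the next lemma is a standard monotonicity property, in the spirit of Milchtaich (2006).

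**Lemma 3.1.** *Let $G$ be series-parallel, and let the $m_a$ be continuous non-decreasing functions with $\ell_a\le m_a\le\theta\ell_a$. Let $f$ be an $\ell$-equilibrium of value $d\ge0$ and $z$ an $m$-equilibrium of value $e\ge0$. Let $L$ and $M$ be the distances between the terminals for the lengths $w_a=\ell_a(f_a)$ and $m_a(z_a)$, respectively. Then:*

*(i) If $e<d$, then $M\le\theta L$.*

*(ii) The arc flow $z$ is the sum of a path flow of value $\min\{d,e\}$ on paths with $w_P\le\theta L$ and a path flow of value $(e-d)^+$ on paths with $w_P\le M$.*

*Proof.* We use induction on $G$. For a single arc, $m(e)\le\theta\ell(d)$ if $e<d$, and $\ell(d)\le m(e)$ if $e>d$. This gives both claims.

In a series composition, the flows restrict to equilibria of values $d$ and $e$ in both components, and distances add. This proves (i). For (ii), concatenate the first parts of the two decompositions with each other, and likewise the second parts.

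In a parallel composition, the flows restrict to equilibria of values $d_i$ and $e_i$, with distances $L_i\ge L$ and $M_i\ge M$, for $i=1,2$. Here $L_i=L$ if $d_i>0$, and $M_i=M$ if $e_i>0$. If $e_i<d_i$ for some $i$, then
$$M\le M_i\le\theta L_i=\theta L, \tag{3.1}$$
which proves (i). The first part of component $i$ is non-zero only if $d_i>0$, so its paths satisfy $w_P\le\theta L$. The second part is non-zero only if $e_i>0$, so its paths satisfy $w_P\le M$. The second parts have total value $\sum_i(e_i-d_i)^+\ge(e-d)^+$. If this inequality is strict, then $e_i<d_i$ for some $i$, and (3.1) allows us to move the surplus to the first part. □

**Theorem 3.2.** *For all $p\ge1$ and $\varepsilon\ge0$,*
$$\frac1{\Gamma_p^{\rm sp}(\varepsilon)}=\min_{0\le y\le1}\big(y^q+\theta(1-y)\big)=\begin{cases}\theta-p\,(\theta/q)^{q/p}&\text{if }\varepsilon\le p,\\ 1&\text{if }\varepsilon\ge p.\end{cases}$$

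*Proof.* Denote the minimum by $1/\rho$, so that $\rho\ge1$. Consider unit demand on two parallel arcs with latencies $x^p$ and $\theta'>\theta$. Only the first arc is admissible, so $C(f^*_\varepsilon)=1$, while $C(f^*)\to1/\rho$ as $\theta'\to\theta$. Hence $\Gamma_p^{\rm sp}(\varepsilon)\ge\rho$.

Conversely, write $\ell_a(x)=\sum_{n=1}^qb_{a,n}x^{n-1}$, and put $m_a(x):=\sum_n\min\{n,\theta\}\,b_{a,n}x^{n-1}$. Let $z$ be an $m$-equilibrium. By Lemma 3.1(ii) with $e=d$, we have $C(f^*_\varepsilon)\le C(z)$. We claim that, for $1\le n\le q$ and $x,y\ge0$,
$$x^n+\rho\min\{n,\theta\}\,x^{n-1}(y-x)\le\rho y^n.$$
For $n\le\theta$, this follows from convexity and $\rho\ge1$. For $n>\theta$, we may assume $x=1$, and the claim becomes $y^n+\theta(1-y)\ge1/\rho$. If $y\le1$, this holds because $y^n\ge y^q$. If $y\ge1$, it holds because $y^n\ge1+n(y-1)$.

Apply the claim with $x=z_a$ and $y=f^*_a$, multiply by $b_{a,n}$, and sum. By (2.1), $C(z)\le\rho C(f^*)$. □

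For $p=1$, the lower bound in (1.1) is therefore exact for series-parallel networks.

## 4. The General Case

In an arbitrary network, we compare with a different flow. The users whom the system optimum sends on inadmissible paths stay on their equilibrium paths. Of the others, a common fraction $\tau$ moves to its optimal paths. We will see that, for the right $\tau$, this rule has the same worst case as the constrained system optimum itself.

4.1. **Instances with Prescribed Loads.** The rule involves four load vectors: the equilibrium loads $x'$ and optimal loads $y'$ of the users who may move, and the corresponding loads $x''$ and $y''$ of those who may not. We first build a network from four such vectors. The difficulty is that users can change paths wherever two paths meet. A covering-graph construction ensures that doing so never helps.

**Lemma 4.1.** *Let $(\ell_j)_{j\in J}$ be finitely many latency functions, let $x',y',x'',y''\in\mathbb Q_{\ge0}^J$, and put $w_j:=\ell_j(x'_j+x''_j)$. Suppose that*
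$$w\cdot y'\ge w\cdot x'\qquad\text{and}\qquad w\cdot y''>\theta\,w\cdot x''.$$
*Then there are an integer $N\ge1$ and an instance, each of whose latencies is zero or one of the $\ell_j$, such that*
$$C(f^*)\le N\sum_jc_j(y'_j+y''_j),\qquad C(f^*_\varepsilon)\ge N\min_{0\le\tau\le1}\sum_jc_j\big((1-\tau)x'_j+\tau y'_j+x''_j\big).$$

*Proof.* Choose $\delta>0$ such that all entries of the four vectors are integer multiples of $\delta$. For each of the four vectors $r$, make a separate list in which index $j$ occurs $r_j/\delta$ times. Call the entries of these lists *visits*, and let $j(v)$ be the index of visit $v$. Let $Z$ be the vector space over $\mathbb F_2$ with one basis vector $e_v$ for each visit, and let $N:=|Z|$.

For every $z\in Z$, create node-disjoint arcs $a(j,z)$ with latency $\ell_j$, for $j\in J$. Also create, on new nodes, two OD-pairs $(s'_z,t'_z)$ and $(s''_z,t''_z)$ with demand $\delta$ each. All these nodes receive the label $z$.

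Next, for every list $v_1,\dots,v_n$ and every $z$, add $n+1$ arcs of latency zero, called *connectors* and numbered $0,\dots,n$. They complete
$$a(j(v_1),z+e_{v_1}),\ \dots,\ a(j(v_n),z+e_{v_n})$$
to a path, which we call a *route*. The routes of $x'$ and $y'$ lead from $s'_z$ to $t'_z$, and those of $x''$ and $y''$ from $s''_z$ to $t''_z$. Sending $\delta$ units along each of the $N$ routes of $r$ puts load exactly $r_j$ on every arc $a(j,z)$.

We claim that a path $P$ of an OD-pair that begins with a connector of $r$ contains at least $r_j/\delta$ arcs of the form $a(j,\cdot)$, for every $j$. Let $v_1,\dots,v_n$ be the list of $r$. The only arcs that change coordinate $v_i$ of the label are the connectors of $r$ numbered $i-1$ and $i$. Since $P$ begins and ends at the same label, it contains equally many of these two kinds modulo 2. No arc enters an origin, so $P$ contains exactly one connector numbered 0. Hence it contains a connector of $r$ with every number. One numbered $i-1$ is followed by an arc $a(j(v_i),\cdot)$, and these arcs are distinct because $P$ is simple. This proves the claim.

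Now send all demand along the routes of $x'$ and $x''$. Then arc $a(j,z)$ has latency $w_j$. A route of $r$ has length $w\cdot r/\delta$, and by the claim every path of an OD-pair that begins with a connector of $r$ is at least that long. The hypotheses imply that this flow is a user equilibrium, and that no path beginning with a connector of $y''$ is admissible.

Let $\tau$ be the fraction of the total demand of the pairs $(s'_z,t'_z)$ that begins with a connector of $y'$ in $f^*_\varepsilon$. By the claim, the average load of the $N$ arcs $a(j,\cdot)$ is at least $(1-\tau)x'_j+\tau y'_j+x''_j$. Since $c_j$ is convex and non-decreasing, the bound on $C(f^*_\varepsilon)$ follows. The routes of $y'$ and $y''$ give the bound on $C(f^*)$. □

4.2. **A Characterization of $\Gamma(\varepsilon)$.** We can now reduce the problem to a single arc. Summing arc-wise inequalities is the usual way of bounding the price of anarchy (Correa, Schulz, and Stier-Moses 2004), and obtaining matching instances by duality follows Bilò (2018). Here the flow under analysis has to be optimized as well, which accounts for the parameter $\tau$.

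**Theorem 4.2.** *Suppose that $\mathcal L$ contains the constant functions and is closed under multiplication by non-negative scalars. Let $\varepsilon\ge0$ and $1\le\rho<\infty$. Then $\Gamma_{\mathcal L}(\varepsilon)\le\rho$ if and only if there are $\tau\in[0,1]$ and $\lambda,\mu\ge0$ such that, for all $\ell\in\mathcal L$ and $x,y\ge0$, the function $c(x)=x\ell(x)$ satisfies*
$$\begin{aligned}
&\text{(a)}& c\big((1-\tau)x+\tau y\big)+\ell(x)(\lambda y-\lambda x)&\le\rho\,c(y),\\
&\text{(b)}& c\big((1-\tau)x\big)+\ell(x)(\mu y-\lambda x)&\le\rho\,c(y),\\
&\text{(c)}& c(x+\tau y)+\ell(x)(\lambda y-\mu\theta x)&\le\rho\,c(y),\\
&\text{(d)}& c(x)+\ell(x)(\mu y-\mu\theta x)&\le\rho\,c(y).
\end{aligned}$$

*Proof.* For non-negative numbers $x',y',x'',y''$, define
$$\Phi_\ell:=c\big((1-\tau)x'+\tau y'+x''\big)+\ell(x'+x'')\big[\lambda(y'-x')+\mu(y''-\theta x'')\big]-\rho\,c(y'+y'').$$
If $x=x'+x''$ and $y=y'+y''$ are fixed, then $\Phi_\ell$ is a convex function of $(x'',y'')\in[0,x]\times[0,y]$. Conditions (a)–(d) say that it is non-positive at the four corners.

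Assume that (a)–(d) hold, so that $\Phi_\ell\le0$ everywhere. Given an instance, write $f^*=g'+g''$, where $g''$ is the flow on inadmissible paths. Let $\beta_i$ be the fraction of demand $i$ that $g''$ carries. Write $f=f'+f''$, where $f''$ takes the fraction $\beta_i$ of the flow on every path of OD-pair $i$. Then
$$w\cdot g'\ge\sum_i(1-\beta_i)d_iL_i=w\cdot f',\qquad w\cdot g''\ge\theta\sum_i\beta_id_iL_i=\theta\,w\cdot f''.$$
The flow $h:=(1-\tau)f'+\tau g'+f''$ is feasible and uses admissible paths. Summing $\Phi_{\ell_a}(f'_a,g'_a,f''_a,g''_a)\le0$ over all arcs gives $C(h)\le\rho C(f^*)$.

Now assume that no point $(\tau,\lambda,\mu)$ of $K:=[0,1]\times\mathbb R_{\ge0}^2$ satisfies all the conditions. By continuity, this remains true if $x$ and $y$ are restricted to rational numbers. Each condition has the form $F(\tau,\lambda,\mu)\le0$, with $F$ continuous and convex on $K$. For $\ell\equiv1$, $x=0$ and $y=1$, conditions (a) and (b) read $\tau+\lambda\le\rho$ and $\mu\le\rho$, which define a compact set. Hence some finite family $(F_j)_{j\in J}$ of conditions, including these two, has no solution.

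The function $\max_jF_j$ is positive and continuous on $K$, and it tends to infinity with $\lambda+\mu$. It is therefore at least some $\eta>0$. A theorem of Fan, Glicksberg, and Hoffman (1957) states that if finitely many convex functions on a convex set are nowhere all negative, then some convex combination of them is non-negative. Applied to the functions $F_j-\eta$, it yields weights $\omega_j\ge0$ with $\sum_j\omega_jF_j\ge\eta$ on $K$.

Since $\Phi_\ell$ is linear in $\ell$, we can write $\omega_jF_j=\Phi_{\ell_j}(x'_j,y'_j,x''_j,y''_j)$ with $\ell_j\in\mathcal L$ and rational arguments. In the notation of Lemma 4.1, we obtain, on all of $K$,
$$\sum_jc_j\big((1-\tau)x'_j+\tau y'_j+x''_j\big)+\lambda\,w\cdot(y'-x')+\mu\,w\cdot(y''-\theta x'')\ \ge\ \rho\sum_jc_j(y'_j+y''_j)+\eta .$$
As $\lambda$ and $\mu$ are unbounded, their coefficients are non-negative. Setting $\lambda=\mu=0$ shows that the first sum is at least the right side for every $\tau$.

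Finally, add one index $j$ with $\ell_j\equiv\eta/(2\rho)$, $y''_j=1$ and $x'_j=y'_j=x''_j=0$. This makes $w\cdot y''>\theta\,w\cdot x''$, leaves the first sum unchanged, and raises $\rho\sum_jc_j(y'_j+y''_j)$ by only $\eta/2$. Lemma 4.1 then provides an instance with $C(f^*_\varepsilon)>\rho C(f^*)$. □

For polynomials, it suffices to verify (a)–(d) for $c(x)=x^n$ with $1\le n\le q$. By homogeneity and continuity, one may also take $x=1$.

4.3. **The Linear Case.** For linear latencies, the three parameters can be eliminated.

**Theorem 4.3.** *For every $\varepsilon\ge0$, we have $\Gamma_1(\varepsilon)=3\xi^2$, where $\xi$ is the unique solution in $(1/\sqrt3,\,2/3]$ of*
$$1+\varepsilon=\left(1+\frac{(2-3\xi)(2\xi-1)}{\xi(3\xi^2-1)}\right)\max\left\{1,\ \frac{2\xi-1}{2-2\xi}\sqrt{\frac{3\xi^2}{3\xi^2-1}}\right\}. \tag{4.1}$$
*The maximum equals 1 exactly when $\varepsilon\le7-\sqrt{33}$.*

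*Proof.* Fix $\rho=3\xi^2\in(1,4/3]$, and let $T(\rho)$ be the right side of (4.1). We first show that (a)–(d) can be satisfied if and only if $\theta\ge T(\rho)$.

For $\ell\equiv1$, the conditions amount to
$$1-\tau\le\lambda\le\rho-\tau,\qquad 1/\theta\le\mu\le\rho. \tag{4.2}$$
For $\ell(x)=x$, each condition has the form $Bxy\le Ax^2+Dy^2$, with $A,B,D\ge0$ by (4.2). It is thus equivalent to $B^2\le4AD$. After expanding the first, the four conditions read
$$\big(2(\rho-\tau)-\lambda\big)^2\le4(\rho-\tau)^2-4\rho(1-\tau)^2=4(\rho-1)(\rho-\tau^2), \tag{4.3}$$
$$\mu^2\le4\rho\big(\lambda-(1-\tau)^2\big), \tag{4.4}$$
$$(2\tau+\lambda)^2\le4(\mu\theta-1)(\rho-\tau^2), \tag{4.5}$$
$$\mu^2\le4\rho(\mu\theta-1). \tag{4.6}$$
Define
$$\tau_0:=\frac{\xi(2-3\xi)}{2\xi-1},\qquad\psi(\tau):=\frac{\rho}{\sqrt{\rho-\tau^2}}-\sqrt{\rho-1},\qquad\bar\mu(\tau):=\min\Big\{\rho,\ 2\sqrt{\rho(\rho-1+\tau-\tau^2)}\Big\}.$$
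Then $\tau_0\in[0,1)$, because $1-\tau_0=(\rho-1)/(2\xi-1)$, and $\psi$ is positive and increasing on $[0,1]$. Substitution gives
$$\psi(\tau_0)=\frac{3\xi^2-3\xi+1}{\sqrt{\rho-1}},\qquad\rho-1+\tau_0-\tau_0^2=\frac{(\rho-1)(1-\xi)^2}{(2\xi-1)^2}.$$
It follows that the two factors in (4.1) are $(1+\psi(\tau_0)^2)/\rho$ and $\rho/\bar\mu(\tau_0)$. Moreover, the identity
$$3\xi^2(2\xi-1)^2-4(1-\xi)^2(3\xi^2-1)=(3\xi-2)(4\xi^2+\xi-2)$$
shows that $\bar\mu(\tau_0)<\rho$ exactly when $\xi<\xi^*:=(\sqrt{33}-1)/8$. In that case $\xi<3/5$, which implies $\tau_0>1/2$. In either case, $\bar\mu(\tau)\le\bar\mu(\tau_0)$ for all $\tau\in[\tau_0,1]$.

Suppose that (4.2)–(4.6) hold. From $\lambda\le\rho-\tau$ and (4.3) we get $3(\rho-\tau)^2\ge4\rho(1-\tau)^2$. This means $\rho-\tau\ge2\xi(1-\tau)$, that is, $\tau\ge\tau_0$. Inequality (4.3) also gives
$$2\tau+\lambda\ge2\psi(\tau)\sqrt{\rho-\tau^2}, \tag{4.7}$$
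so (4.5) yields $\mu\theta\ge1+\psi(\tau_0)^2$. By (4.2) and (4.4), $\mu\le\bar\mu(\tau)\le\bar\mu(\tau_0)$. Hence $\theta\ge T(\rho)$.

Conversely, let $\theta\ge T(\rho)$, and take $\tau=\tau_0$, $\lambda=\rho-\tau_0$ and $\mu=\bar\mu(\tau_0)$. Then (4.3) and (4.7) hold with equality, and $\mu\theta\ge1+\psi(\tau_0)^2$. This gives (4.2), (4.4) and (4.5). Since $\rho\le4/3$, we have $\psi(\tau_0)\ge\sqrt\rho-\sqrt{\rho-1}\ge\sqrt\rho/2$. Thus $4\rho(\mu\theta-1)\ge\rho^2\ge\mu^2$, which is (4.6).

By Theorem 4.2, $T(\rho)$ is the least $\theta\ge1$ with $\Gamma_1(\theta-1)\le\rho$. Hence $T$ is non-increasing. On each side of $\xi^*$ it is a non-constant analytic function of $\xi$, so it is strictly decreasing. It is also continuous, with $T(4/3)=1$ and $T(\rho)\to\infty$ as $\rho\to1$. Therefore $\Gamma_1(\varepsilon)=T^{-1}(1+\varepsilon)$. Substituting $\xi^*$ in (4.1) gives $\varepsilon=7-\sqrt{33}$. □

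**Corollary 4.4.** *For every $\varepsilon>0$, we have $\Gamma_1^{\rm sp}(\varepsilon)<\Gamma_1(\varepsilon)<4/3$. Moreover,*
$$\lim_{\varepsilon\to\infty}\varepsilon^{2/3}\big(\Gamma_1(\varepsilon)-1\big)=\left(\frac{(2-\sqrt3)^3}{2\sqrt3-2}\right)^{2/3}\approx0.0557 .$$

*Proof.* For $\varepsilon>0$, the value $\rho=\Gamma_1(\varepsilon)$ lies in $(1,4/3)$. This settles the inequalities for $\varepsilon\ge1$. It also implies $\tau_0>0$, so that $\theta>(1+\psi(0)^2)/\rho=2-2\sqrt{1-1/\rho}$. For $\varepsilon<1$, this rearranges to $\rho>4/((1+\varepsilon)(3-\varepsilon))$. The limit follows by letting $\xi\to1/\sqrt3$ in (4.1). □

Some rounded values are:

| $\varepsilon$ | 0 | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|
| $\Gamma_1^{\rm sp}(\varepsilon)$ | 1.333 | 1.164 | 1.067 | 1 | 1 |
| $\Gamma_1(\varepsilon)$ | 1.333 | 1.186 | 1.121 | 1.068 | 1.041 |

4.4. **Polynomials of Arbitrary Degree.** The difference between series-parallel and general networks grows with the degree. We will twice use the following consequence of convexity, valid for $0<\sigma\le1$, $1\le n\le q$ and $y\ge0$:
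$$\big(1+(1-\sigma)y\big)^n\le\sigma\cdot\sigma^{-n}+(1-\sigma)y^n\le\sigma^{-p}+y^n. \tag{4.8}$$

**Theorem 4.5.** *There is an absolute constant $\kappa_0>0$ such that, for all $p\ge1$ and $\varepsilon\ge0$,*
$$\kappa_0\,\alpha_p^{\,\sigma}\le\Gamma_p(\varepsilon)\le3\,\alpha_p^{\,\sigma},\qquad\text{where }\sigma=(1+\varepsilon)^{-1/p}.$$
*If $p\to\infty$ and $\ln(1+\varepsilon)=o(p/\ln p)$, then $\Gamma_p(\varepsilon)/\alpha_p\to1$.*

*Proof.* Write $\alpha=\alpha_p$. We begin with the upper bound. If $\theta<2$, then $1-\sigma\le(\ln\theta)/p\le1/p$, and so $\Gamma_p(\varepsilon)\le\alpha\le q^{1/p}\alpha^\sigma\le2\alpha^\sigma$.

If $\theta\ge2$, take $\tau=1-\sigma$, $\lambda=\mu=2\alpha^\sigma$ and $\rho=1+\lambda\le3\alpha^\sigma$. Since $\lambda=\mu$, condition (a) implies (b), and (c) implies (d). Let $c(x)=x^n$ and $x=1$. By (4.8), the left side of (c) is at most
$$y^n+\lambda y-(\lambda-1)\theta\le y^n+\lambda(y-1)\le\rho y^n.$$
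For $y\ge1$, the left side of (a) is also at most $y^n+\lambda(y-1)$.

For $y\le1$, put $u:=1-y$ and $D:=u+y^n$. Then $D\ge1/\alpha$ by (2.2). From $y^ne^{nu}\ge(1-u^2)^n\ge1-nu^2$ we obtain $e^{-nu}\le y^n+nu^2e^{-nu}\le D$. Therefore
$$(1-\tau u)^n\le e^{-\tau nu}\le D^{1-\sigma}\le\alpha^\sigma D\le\lambda u+\lambda y^n,$$
which proves (a).

For the lower bound, let $\rho=\Gamma_p(\varepsilon)\le q$, and take $\tau,\lambda,\mu$ from Theorem 4.2. Constant latencies force $\lambda,\mu\le\rho$. Condition (c) with $\ell(x)=x^p$, $x=\sigma$ and $y=1$ gives $(\sigma+\tau)^q\le\rho+\mu\sigma\le2q$. Hence
$$\tau\le1-\sigma+\eta_p,\qquad\text{where }\eta_p:=(2q)^{1/q}-1=O\Big(\frac{\ln q}{q}\Big).$$
Condition (a) with $\ell(x)=x^p$ and $x=1$, together with $1-\tau+\tau y\ge y^\tau$, gives
$$y^{q\tau}\le\rho\,(1-y+y^q)\qquad\text{for }0<y\le1. \tag{4.9}$$
Choose $y=\alpha^{-1/q}$. By (2.2), $y_0^q\le1/\alpha$, so $y\ge y_0$ and $1-y\le1-y_0\le1/\alpha$. Thus $\rho\ge\frac12\alpha^{1-\tau}\ge\frac12q^{-\eta_p}\alpha^\sigma$. Since $\eta_p\ln q$ is bounded, the lower bound follows.

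Choosing $y=y_0$ in (4.9) gives $\rho\ge\alpha\,q^{-\tau q/p}$. Under the last hypothesis of the theorem, $\tau\le(\ln\theta)/p+\eta_p=o(1/\ln p)$, so $\rho/\alpha\to1$. □

The tolerance $\varepsilon=p$ removes all inefficiency from series-parallel networks. In general networks, it asymptotically gives no better guarantee than the user equilibrium, and neither does $\varepsilon=2^{\sqrt p}$. For a fixed $R>3$, the least tolerance with $\Gamma_p(\varepsilon)\le R$ is $(\Theta(\log p))^p$.

## 5. Large Tolerances

We now fix the degree and let the tolerance grow.

5.1. **Upper Bounds.** With one OD-pair, the flow on inadmissible paths can be spread over the remaining paths of the system optimum.

**Lemma 5.1.** *If $\theta>2q$, then $\Gamma_p^{\rm one}(\varepsilon)\le\big(1-(2q/\theta)^{q/p}\big)^{-1}$. In particular, $\Gamma_p^{\rm one}(4p+3)\le2$.*

*Proof.* We may assume $C(f)>0$. Let $g$ be the part of $f^*$ on inadmissible paths, and let $\beta$ be its share of the demand. All paths used by $f^*$ have the same marginal latency, so
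$$C(g)\le\sum_a\ell_a^*(f^*_a)g_a=\beta\sum_a\ell^*_a(f^*_a)f^*_a\le\beta q\,C(f^*)\le\beta q\,C(f).$$
Put $\kappa:=(2q/\theta)^{1/p}<1$. Every latency function satisfies $\ell(x)y\le\kappa\,c(x)+\kappa^{-p}c(y)$. Indeed, the first term suffices if $y\le\kappa x$, and otherwise $\ell(x)\le\ell(y/\kappa)\le\kappa^{-p}\ell(y)$. Consequently,
$$\theta\beta\,C(f)\le w\cdot g\le\kappa\,C(f)+\kappa^{-p}C(g)\le\Big(\kappa+\frac{\theta\beta}2\Big)C(f).$$
Thus $\beta\le2\kappa/\theta=\kappa^q/q$. The flow $(f^*-g)/(1-\beta)$ is feasible and uses admissible paths. Its cost is at most $(1-\beta)^{-q}C(f^*)\le C(f^*)/(1-\kappa^q)$. □

With several OD-pairs, all optimal paths of one pair may be inadmissible, and this argument fails. We use Theorem 4.2 instead.

**Lemma 5.2.** *If $\theta\ge p+2$, then $\Gamma_p(\varepsilon)\le1+q\big((p+2)/\theta\big)^{q/(p(p+2))}$.*

*Proof.* Let $\sigma:=((p+2)/\theta)^{q/(p(p+2))}\le1$, and take
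$$\tau=1-\sigma,\qquad\lambda=q\sigma,\qquad\mu=\sigma^{p/q},\qquad\rho=1+\lambda.$$
Then $\mu\theta=(p+2)\sigma^{-p}$. Let $c(x)=x^n$ and $x=1$. We have $\mu y\le\sigma+y^n$. Indeed, $\mu y\le\sigma$ for $y\le\sigma^{1/q}$, while $\mu y\le y^q$ for $\sigma^{1/q}\le y\le1$, and $\mu y\le y$ for $y\ge1$.

By convexity, the left side of (a) is at most $y^n+\sigma(1-y^n)+\lambda(y-1)$. For $y\le1$ this is at most $y^n$, because $1-y^n\le q(1-y)$. For $y\ge1$ it is at most $\rho y^n$.

The left side of (b) is at most $2\sigma+y^n-\lambda\le y^n$. By (4.8) and $y\le1+y^n$, that of (c) is at most $\sigma^{-p}+\lambda+\rho y^n-\mu\theta\le\rho y^n$. That of (d) is at most $2+y^n-\mu\theta\le y^n$. □

5.2. **Matching Instances.** Both exponents are attained by extensions of one network, a variant of the Braess graphs of Roughgarden (2006). It contains many arcs that are congested in equilibrium and empty under guidance. A path through all of them has a large normal travel time, although it is fast when lightly used.

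For an integer $k\ge6$, the network $B_k$ has nodes $s,u,v,r,a_1,b_1,\dots,a_k,b_k$ and the following arcs.

| Arcs | Latency |
|---|---|
| $su$, $vr$ | $x$ |
| $sv$, $ur$, $sa_1$ | $5$ |
| $a_jb_j$ for $1\le j\le k$ | $(kx)^p$ |
| $ua_j$, $b_jv$ for $1\le j\le k$, and $b_ja_{j+1}$ for $j<k$ | $0$ |

We call $(s,u,r)$ and $(s,v,r)$ the *outer paths*, and $S:=(s,a_1,b_1,\dots,a_k,b_k)$ the *zigzag*.

Let $f^\circ$ send 3 units along each outer path and $1/k$ units along each path $(s,u,a_j,b_j,v,r)$. Under this flow, the distance from $s$ is 4 at $u$ and every $a_j$, it is 5 at $v$ and every $b_j$, and it is 9 at $r$. Thus $f^\circ$ is a user equilibrium of value 7, and $S$ has length $5+k$.

Finally, put $\delta:=(4k^q)^{-1/p}$. Then $\frac14k^{-q/p}\le\delta\le\frac16$, and a load of $\delta$ on all the arcs $a_jb_j$ costs $(k\delta)^q=\delta/4$ in total.

**Theorem 5.3.** *For fixed $p\ge1$ and $\varepsilon\to\infty$,*
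$$\Gamma_p^{\rm one}(\varepsilon)=1+\Theta\big(\varepsilon^{-(p+1)/p}\big)\qquad\text{and}\qquad\Gamma_p(\varepsilon)=1+\Theta\big(\varepsilon^{-(p+1)/(p(p+2))}\big).$$
*Both lower bounds hold in acyclic networks, the second with one origin and two destinations.*

*Proof.* The upper bounds are Lemmas 5.1 and 5.2. For the lower bounds, assume $\varepsilon\ge1$.

*One OD-pair.* Let $k=\lceil9\theta\rceil$. Add to $B_k$ an arc $b_kr$ of latency 5, and route 7 units from $s$ to $r$. The flow $f^\circ$ remains an equilibrium. The zigzag followed by $b_kr$ has normal travel time $10+k>9\theta$, so it is inadmissible.

Let $h$ send $7/2$ units along each outer path. These paths are admissible and have marginal latency 12. Under $h$, the arcs $su$ and $vr$ have marginal latency 7, and all other arcs leaving $s$ or entering $r$ have marginal latency 5. A path of marginal latency below 12 must therefore avoid both $su$ and $vr$, and only the extended zigzag does so. Hence $h$ is a constrained system optimum, and $C(h)=59.5$.

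Moving $\delta/2$ units from each outer path to the extended zigzag changes the cost by
$$-12\delta+\frac{\delta^2}2+10\delta+\frac\delta4\le-\delta .$$
Thus $\Gamma_p^{\rm one}(\varepsilon)\ge1+\delta/60=1+\Omega(\varepsilon^{-q/p})$.

*Two OD-pairs.* Let $k=\max\{6,\lceil\theta^{1/(p+2)}\rceil\}$. Add to $B_k$ the nodes $o,t,t'$ and five arcs, with
$$\ell_{rt}(x)=x,\qquad\ell_{so}(x)=\frac6q\Big(\frac x{1+\delta}\Big)^p,\qquad\ell_{ot}\equiv17,\qquad\ell_{ot'}\equiv\ell_{b_kt'}\equiv0.$$
Route 7 units from $s$ to $t$ and $\delta$ units from $s$ to $t'$.

Extend $f^\circ$ along $rt$, and send the second demand along $(s,o,t')$. The first pair then has travel time 16, and the second has travel time $L'\le3\delta^p<k^{-q}$. The path $(s,o,t)$ has length $17+L'$, and every other path to $t'$ has length at least 5. So this flow is a user equilibrium. The path $(s,o,t)$ is admissible. The zigzag followed by $b_kt'$ is not, because $\theta L'<k^{p+2}k^{-q}=k$.

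Let $h$ send 3 units along each outer path followed by $rt$, one unit along $(s,o,t)$, and $\delta$ units along $(s,o,t')$. Under $h$, the arcs $su$, $vr$ and $so$ have marginal latency 6, and $rt$ has marginal latency 12. Every path to $t$ has marginal latency at least 23, with equality for the three used paths. Every admissible path to $t'$ begins with $so$ or $su$, so it has marginal latency at least 6, with equality for the used path. Hence $h$ is a constrained system optimum, and $C(h)=101+6(1+\delta)/q<105$.

Now move the second demand to the extended zigzag, and move $\delta/2$ units from each extended outer path to $(s,o,t)$. The load on $so$ stays the same, and the cost changes by
$$5\delta+\frac\delta4+17\delta-23\delta+\frac{3\delta^2}2\le-\frac\delta2 .$$
Thus $\Gamma_p(\varepsilon)\ge1+\delta/210=1+\Omega\big(\varepsilon^{-q/(p(p+2))}\big)$. □

The two instances explain the two exponents. In both, the zigzag saves an amount of order $k^{-q/p}$. In the first, it is a detour by a factor of order $k$. In the second, its users have an equilibrium travel time of order only $k^{-q}$, so the same path is a detour by a factor of order $k^{p+2}$.

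## 6. Conclusion

Travel times in user equilibrium describe a traffic pattern that route guidance is meant to change. For polynomial latencies, this does no harm in series-parallel networks, where the worst-case guarantee equals that of the best approximate equilibrium. In other networks, guidance can empty congested arcs and create useful paths that the normal travel times exclude. No tolerance chosen independently of the instance avoids this, and a second destination already divides the exponent of convergence by $p+2$.

Several questions remain. For one OD-pair we have found the rate of convergence but not the exact function, even for linear latencies. The instances behind Theorem 4.2 have many OD-pairs, and we do not know whether a bounded number attains the same supremum. Finally, all our bounds concern the worst case. The last instance suggests that very short trips deserve an additive allowance on top of the relative one, and it would be useful to know how much such a rule gains.
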